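\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\arabic{section}}
\renewcommand{\thesubsection}{\arabic{section}.\arabic{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\K}{{\cal K}}
\newcommand{\Ob}{{\cal O}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Exact Detection Windows and Lyapunov-Type Theorems for Linear Discrete
Stochastic Systems with Aperiodic Schedules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Zheng and Chen conjectured that a uniformly detectable linear system
with multiplicative noise is $\K^N$-exactly detectable for some large $N$. They
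also proved Lyapunov-type theorems under exact detectability for periodic
systems. We determine how far beyond periodicity these statements extend, and
how large $N$ must be, when the coefficients take finitely many values in an
order fixed by a schedule. The conjecture, and the Lyapunov-type theorem under
exact detectability with time-uniform decay constants, hold for all systems with
a given schedule if and only if the schedule is almost periodic in Semenov's
sense. For uniformly recurrent schedules, the worst window $N$ in dimension $n$
is bounded by the length of an iterated return word. For Sturmian, Arnoux--Rauzy
and regular interval exchange schedules this bound is attained exactly, by
permutation matrices with one output. For a Sturmian schedule the window is an
explicit function of the nearest-integer continued fraction of the slope. It is
at least $(1+\sqrt2)^{n-1}$ for every slope, and for the Fibonacci schedule it
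is the $(2n+1)$-st Lucas number minus two. Finally, the window is $O(n)$ only
for eventually periodic schedules, and it is superpolynomial for every aperiodic
linearly recurrent schedule.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Detectability is the hypothesis that turns a semidefinite solution of a Lyapunov
equation into a proof of stability. For deterministic time-varying systems, the
standard form of this hypothesis is the uniform detectability of Anderson and
Moore \cite{AM}. For time-invariant systems with multiplicative noise one uses
exact detectability, which asks that states with zero output decay in mean
square \cite{Damm,LWZD}. Zhang, Zheng and Chen \cite{ZZC} carried both notions
over to time-varying stochastic systems. They also introduced $\K^N$-exact
detectability, in which a state must decay as soon as its output vanishes on a
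window of $N+1$ steps.

Two questions were left in \cite{ZZC}. Remark~3.1.2 there conjectures that
uniform detectability implies $\K^N$-exact detectability for a sufficiently
large $N$. Section~3.2 asks whether the Lyapunov-type theorem survives when
uniform detectability is replaced by exact detectability, and treats periodic
systems. The theory of exact detectability has since been developed further by
means of Popov--Belevitch--Hautus tests \cite{HAL,DCPA}. Stability with almost
periodic coefficients was studied in \cite{Strugova}. Observability under
\emph{all} switching signals, or all signals accepted by an automaton, was
treated in \cite{BE,JKH}. We know of no earlier determination of the window $N$
along one given aperiodic signal.

This paper considers systems whose coefficients take finitely many values, in an
order prescribed by a sequence $\sigma$ called the schedule. Let $N_\sigma(n)$
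be the least $N$ for which the conjecture holds for all such systems of
dimension at most $n$. A schedule of period $\tau$ has $N_\sigma(n)\le n\tau-1$.

Firstly, we identify the schedules for which the two questions have a positive
answer, with decay constants uniform in time. In both cases they are the almost
periodic schedules of Semenov (Theorem~\ref{thm:class}). In particular the
conjecture is false in general, by a simple example.

Secondly, and this is the main result, we compute $N_\sigma(n)$ exactly for a
class of schedules that includes all Sturmian ones
(Theorems~\ref{thm:upper}--\ref{thm:sturm}). A Sturmian schedule is the most
even way of alternating two modes with an irrational duty ratio. Nevertheless
its window is always at least exponential in $n$. For the Fibonacci schedule,
\[
N_\sigma(1),\,N_\sigma(2),\,N_\sigma(3),\ldots=2,\,9,\,27,\,74,\,197,\ldots,
\qquad N_\sigma(20)=370\,248\,449 .
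\]
The extremal systems have entries $0$ and $1$, and their Gramians jump from
singular to at least $I$. The long window is therefore not caused by poor
conditioning. The same systems give the exact time for which the energy can stay
constant in the Lyapunov-type theorem (Corollary~\ref{cor:lyap}).

Thirdly, we show that a linear bound on the window is possible only for
eventually periodic schedules. Every other schedule has at least a quadratic
window (Theorem~\ref{thm:gap}). Every aperiodic linearly recurrent schedule,
such as the Thue--Morse sequence, has a superpolynomial one
(Theorem~\ref{thm:LR}).

The closest earlier arguments come from automata theory. Finite automata
preserve almost periodicity, and the known quantitative proofs iterate the
recurrence function of the input a number of times proportional to the number of
states \cite{MSU,Pritykin}; see also \cite{BGKPV}. Such iterates are known to be
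needed for specially constructed inputs, as discussed in \cite{Pritykin}. Our
upper bounds adapt this idea of nested returns to subspaces. The new point is
that for the classical schedules just mentioned the bound is attained exactly,
in every dimension. The proof uses the privileged words of Kellendonk, Lenz and
Savinien \cite{KLS} and the Return Theorem of Berth\'e et al.\ \cite{Tree}.

Section~\ref{sec:windows} defines the window and answers the two questions.
Section~\ref{sec:exact} computes the window. Section~\ref{sec:other} gives lower
bounds for other schedules. Sections~\ref{sec:comments} and \ref{sec:concl}
contain comments and the conclusion.

\textit{Notation:} ${\cal N}_0=\{0,1,2,\ldots\}$. $e_i$: the $i$-th unit vector.
$|u|$: the length of a word $u$. $\sigma_{[k,l)}$: the word
$\sigma_k\cdots\sigma_{l-1}$, and similarly $\sigma_{[k,l]}$. A word $u$
\emph{occurs at} $k$ if $\sigma_{[k,k+|u|)}=u$, and is then a \emph{factor} of
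$\sigma$. Statement numbers in \cite{ZZC} refer to its arXiv version.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Detection Windows and Related Lyapunov-Type Theorems}\label{sec:windows}

\subsection{Detection Windows}

A \emph{schedule} is a sequence $\sigma=(\sigma_k)_{k\ge0}$ over a finite
alphabet, all of whose letters occur. A system \emph{scheduled by} $\sigma$ has
the form
\begin{equation}\label{eq:sys}
x_{k+1}=F(\sigma_k)x_k+G(\sigma_k)x_kw_k,\qquad y_k=H(\sigma_k)x_k ,
\end{equation}
where $x_k$ has dimension $n$ and $F(a),G(a),H(a)$ are real matrices attached to
each letter $a$. The scalar noises $w_k$ are independent, with mean $0$ and
variance $1$. An initial state at time $k$ is any square integrable $x_k$ that
is measurable with respect to $w_0,\ldots,w_{k-1}$. The generalized Lyapunov
equation (GLE) is
\begin{equation}\label{eq:gle}
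P_k=F(\sigma_k)^TP_{k+1}F(\sigma_k)+G(\sigma_k)^TP_{k+1}G(\sigma_k)
+H(\sigma_k)^TH(\sigma_k).
\end{equation}

\begin{definition}[see \cite{ZZC}]\label{def:det}
(i) System \eqref{eq:sys} is \emph{uniformly detectable} if there are
$s,t\in{\cal N}_0$, $0\le d<1$ and $b>0$ such that, for all $k$ and $x_k$,
\[
E\|x_{k+t}\|^2\ge d^2E\|x_k\|^2\quad\Longrightarrow\quad
\sum_{i=k}^{k+s}E\|y_i\|^2\ge b^2E\|x_k\|^2 .
\]
(ii) Let $N\in{\cal N}_0\cup\{\infty\}$. A state $x_k$ is
\emph{$k^N$-unobservable} if $y_i=0$ a.s.\ for $k\le i\le k+N$. The system is
\emph{$\K^N$-exactly detectable} if there are $\beta\ge1$ and $0<\lambda<1$ such
that
\begin{equation}\label{eq:decay}
E\|x_l\|^2\le\beta\lambda^{l-k}E\|x_k\|^2,\qquad l\ge k,
\end{equation}
for all $k$ and all $k^N$-unobservable $x_k$.

(iii) The system is \emph{exponentially stable in mean square} (ESMS) if
\eqref{eq:decay} holds for all $k$ and all $x_k$.
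\end{definition}

\begin{definition}
The \emph{detection window} $N_\sigma(n)$ is the least $N\in{\cal N}_0$ such
that every uniformly detectable system of dimension at most $n$ scheduled by
$\sigma$ is $\K^N$-exactly detectable. It is $\infty$ if there is no such $N$.
\end{definition}

\begin{remark}
We take $\beta$ and $\lambda$ independent of $k$, whereas the definitions in
\cite{ZZC} can also be read as allowing them to depend on $k$. Our convention is
needed when uniform detectability or ESMS is deduced from exact detectability.
All results on $N_\sigma(n)$ hold under both readings: the upper bounds give
uniform constants, and each lower bound exhibits a state that does not tend to
zero.
\end{remark}

Define the Gramian of a word by $\Ob(\emptyset)=0$ and
\[
\Ob(au)=H(a)^TH(a)+F(a)^T\Ob(u)F(a)+G(a)^T\Ob(u)G(a).
\]
Then $\sum_{i=k}^{l}E\|y_i\|^2=E[x_k^T\Ob(\sigma_{[k,l]})x_k]$. Put
$W(u)=\ker\Ob(u)$, and let $\Theta_k$ be the intersection of the decreasing
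subspaces $W(\sigma_{[k,l]})$, $l\ge k$. A state is $k^N$-unobservable if and
only if it lies a.s.\ in $W(\sigma_{[k,k+N]})$, or in $\Theta_k$ when
$N=\infty$. For a subspace $V$ let
\[
T_aV=\{x:\ H(a)x=0,\ F(a)x\in V,\ G(a)x\in V\},\qquad T_{uv}=T_uT_v .
\]
The three terms of $\Ob(au)$ are positive semidefinite, so $W(au)=T_aW(u)$.
Decreasing chains of subspaces are eventually constant, so
\begin{equation}\label{eq:T}
W(uv)=T_uW(v)\subset W(u),\qquad \Theta_k=T_{\sigma_{[k,l)}}\Theta_l .
\end{equation}

\begin{lemma}\label{lem:equiv}
Suppose that $W(\sigma_{[k,k+N]})=\Theta_k$ for all $k$. Then uniform
detectability, $\K^N$-exact detectability and $\K^\infty$-exact detectability of
\eqref{eq:sys} are equivalent.
\end{lemma}

\begin{IEEEproof}
The last two properties concern the same states. Uniform detectability implies
them, as in \cite[Lemma~3.1.3]{ZZC}: along a trajectory with zero output,
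$E\|x_{j+t}\|^2\le d^2E\|x_j\|^2$ for all $j$, and the coefficients are bounded.

Conversely, assume $\K^\infty$-exact detectability. There are finitely many
Gramians of words of length $N+1$. Let $\gamma>0$ be a lower bound for their
nonzero eigenvalues, and choose $M\ge1$ with $F(a)^TF(a)+G(a)^TG(a)\le M^2I$ for
all $a$. Split $x_k$ orthogonally along $\Theta_k$ and $\Theta_k^\perp$.
Minkowski's inequality gives
\[
(E\|x_{k+t}\|^2)^{1/2}\le(\beta\lambda^tE\|x_k\|^2)^{1/2}
+M^t\gamma^{-1/2}\Big(\sum_{i=k}^{k+N}E\|y_i\|^2\Big)^{1/2}.
\]
Fix $t$ with $\beta\lambda^t\le1/16$. Then Definition~\ref{def:det}(i) holds
with $s=N$, $d=1/2$ and $b=\sqrt\gamma/(4M^t)$.
\end{IEEEproof}

Several examples are built from rational series \cite{BR}. A real function $f$
on words is a \emph{series of size} $m$ if
\[
f(a_1\cdots a_l)=hA(a_l)\cdots A(a_1)\eta
\]
for a row $h$, a column $\eta$ and $m\times m$ matrices $A(a)$. The indicator
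$\one_z$ of a word $z$ has size $|z|+1$. A polynomial of degree $m$ in the
length of the word has size $m+1$. Sizes add under the product
$(ff')(u)=\sum_{u=vv'}f(v)f'(v')$, which is realized by
\[
[\,0\ \ h'\,],\qquad
\begin{bmatrix}A(a)&0\\ \eta'hA(a)&A'(a)\end{bmatrix},\qquad
\begin{bmatrix}\eta\\ \eta'h\eta\end{bmatrix}.
\]
A word $v$ is a \emph{first hit} of $f$ if $f(v)\ne0$ and $f$ vanishes on all
proper prefixes of $v$.

\begin{lemma}\label{lem:series}
Let $f$ be a series of size $m$, and let $\delta>0$ satisfy
$\delta\|A(a)\|\le1/2$ for all $a$. Then the system
\begin{equation}\label{eq:int}
\eta_{k+1}=\delta A(\sigma_k)\eta_k,\qquad \xi_{k+1}=\xi_k+h\eta_k,\qquad y_k=\xi_k
\end{equation}
is uniformly detectable. Suppose that a factor $v$ of $\sigma$ is a first hit of
$f$. If $\delta$ is small enough, or if $f\ge0$, then \eqref{eq:int} is not
$\K^{|v|}$-exactly detectable. In particular $N_\sigma(m+1)>|v|$.
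\end{lemma}

\begin{IEEEproof}
The state $x_k=(\eta_k,\xi_k)$ satisfies
$\|x_{k+1}\|^2\le\frac14\|x_k\|^2+y_{k+1}^2$. This gives uniform detectability
with $s=t=1$, $d^2=1/2$ and $b^2=1/4$. Start from $(\eta,0)$ at a time $k$ at
which $v$ occurs. Then $y_{k+j}=\sum_{i<j}\delta^if(\sigma_{[k,k+i)})$, which is
zero for $j\le|v|$. Its limit as $j\to\infty$ is
$\delta^{|v|}(f(v)+O(\delta))$, and this limit is nonzero in both cases.
\end{IEEEproof}

\subsection{Lyapunov-Type Theorems under Exact Detectability}

\begin{definition}[see \cite{MSU,Pritykin}]
A schedule is \emph{almost periodic} (in Semenov's sense) if every word that
occurs infinitely often occurs with bounded gaps. It is \emph{uniformly
recurrent} if, in addition, every factor occurs infinitely often.
\end{definition}

\begin{theorem}[Lyapunov-Type Theorem]\label{thm:class}
For a schedule $\sigma$ the following are equivalent. In (b)--(d), the systems
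are those scheduled by $\sigma$, of any dimension.
\begin{itemize}
\item[(a)] $\sigma$ is almost periodic.
\item[(b)] Every uniformly detectable system is $\K^N$-exactly detectable for
some finite $N$.
\item[(c)] Every $\K^\infty$-exactly detectable system is uniformly detectable.
\item[(d)] Every $\K^\infty$-exactly detectable system for which \eqref{eq:gle}
has a bounded solution $P_k\ge0$ is ESMS.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Assume (a) and fix a system. Among the nonempty words that occur infinitely
often, choose $u$ with $\dim W(u)$ minimal. Let $t_1<t_2<\cdots$ be its
occurrences and put $r_i=\sigma_{[t_i,t_{i+1})}$. The words $r_iu$ begin with
$u$ and have bounded length. Hence there is $i_0$ such that each $r_iu$ with
$i\ge i_0$ occurs infinitely often. Minimality and \eqref{eq:T} give
$T_{r_i}W(u)=W(u)$ for these $i$. Therefore $W(r_i\cdots r_ju)=W(u)$ for
$j\ge i\ge i_0$, and so $\Theta_{t_i}=W(u)$.

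There is $R$ such that every interval $[k,k+R]$ contains some $t_i$ with
$i\ge i_0$. By \eqref{eq:T}, $\Theta_k=W(\sigma_{[k,t_i)}u)$. Thus
Lemma~\ref{lem:equiv} applies with $N=R+|u|$, and gives (b) and (c).

By \cite[Theorem~2.2.2]{ZZC}, a uniformly detectable system with bounded
coefficients and a bounded solution $P_k\ge0$ of the GLE is ESMS. So (c) implies
(d).

Now suppose that (a) fails, so that some word $z$ occurs infinitely often with
unbounded gaps. The indicator of the words ending in $z$ is the product of the
constant series $1$ and $\one_z$. It is nonnegative and has arbitrarily long
factors as first hits. By Lemma~\ref{lem:series}, (b) fails.

To refute (d) we use the standard string-matching automaton of $z$. Take one
basis vector $e_q$ for each proper prefix $q$ of $z$, and let $G=0$. If $qa=z$,
put $F(a)e_q=0$ and $H(a)e_q=1$. Otherwise put $H(a)e_q=0$ and
$F(a)e_q=e_{q'}$, where $q'$ is the longest suffix of $qa$ that is a prefix of
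$z$. Started from $e_q$ at time $k$, the system emits a single $1$ when
$q\sigma_k\sigma_{k+1}\cdots$ first completes an occurrence of $z$, and its
state is zero afterwards.

For any initial state it follows that $\sum_{i\ge k}y_i^2\le\|x_k\|_1^2$, where
$\|\cdot\|_1$ is the sum of absolute values. So
$P_k=\lim_l\Ob(\sigma_{[k,l]})$ is a bounded solution of \eqref{eq:gle}. The
system is not ESMS, since $e_\emptyset$ keeps norm $1$ throughout the long gaps.

Finally, suppose that the output is zero from time $k$ on. At each step the sum
of the coordinates of the state decreases by the output, so this sum is
constant. It is zero after the next occurrence of $z$, hence always. All basis
vectors that survive $|z|$ steps arrive at the same $e_q$, which is determined
by the last $|z|-1$ letters. Thus $x_{k+|z|}$ is a multiple of $e_q$ with
coordinate sum zero, that is, $x_{k+|z|}=0$. Also $\|x_l\|\le\|x_k\|_1$ for
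$l\ge k$. So the system is $\K^\infty$-exactly detectable, and (d) fails.
\end{IEEEproof}

\begin{example}
Let $\sigma_k=1$ if $k$ is a square and $\sigma_k=0$ otherwise. The system
$\eta_{k+1}=\eta_k/2$, $\xi_{k+1}=\xi_k+\sigma_k\eta_k$, $y_k=\xi_k$ is
uniformly detectable, by the estimate in Lemma~\ref{lem:series}. From the state
$(1,0)$ at time $j^2+1$, its output is zero up to time $(j+1)^2$, and is
positive and nondecreasing afterwards. So the conjecture of \cite{ZZC} fails in
dimension two.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exact Windows for Uniformly Recurrent Schedules}\label{sec:exact}

\subsection{An Upper Bound}

In this section $\sigma$ is uniformly recurrent. If a nonempty word $z$ occurs
at $t$ and next at $t'$, then $r=\sigma_{[t,t')}$ is a \emph{return word} to $z$
and $rz$ is a \emph{complete return} to $z$. The word $rz$ contains $z$ exactly
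twice, as a prefix and as a suffix.

\begin{definition}[see \cite{KLS}]
The \emph{privileged words of order $1$} are the letters. Those of order $j+1$
are the complete returns to privileged words of order $j$. We write
$p_\sigma(j)$ for the greatest length of a privileged word of order $j$.
\end{definition}

By uniform recurrence, $p_\sigma(j)$ is finite and increasing in $j$.

\begin{theorem}\label{thm:upper}
Let $\sigma$ be uniformly recurrent and let $N=p_\sigma(n+1)-2$. Every system
\eqref{eq:sys} of dimension at most $n$ satisfies
$W(\sigma_{[k,k+N]})=\Theta_k$ for all $k$. Hence
$N_\sigma(n)\le p_\sigma(n+1)-2$.
\end{theorem}

\begin{IEEEproof}
Call a word $ua$, where $a$ is a letter, \emph{revealing} if $W(ua)\ne W(u)$. A
word has at most $n$ revealing prefixes, since each lowers the dimension. Every
nonempty suffix of a revealing word is revealing, because $W(ua)=W(u)$ implies
$W(u'ua)=W(u'u)$ by \eqref{eq:T}.

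Suppose that a factor $v$ with $|v|\ge p_\sigma(n+1)$ is revealing. Fix an
occurrence of $v$ other than the first, and let $z_1$ be the last letter of $v$.
Suppose that $j\le n$ and that $z_j$ is a suffix of $v$ which is privileged of
order $j$. This copy of $z_j$ has a previous occurrence in $\sigma$. So a
complete return $z_{j+1}$ to $z_j$ ends where $v$ ends. Since
$|z_{j+1}|\le p_\sigma(n+1)\le|v|$, it is a suffix of $v$.

The words $z_1,\ldots,z_{n+1}$ are therefore revealing, and each is a proper
prefix of the next. This is impossible. So revealing factors have length at most
$N+1$, which is the first assertion. The second follows from
Lemma~\ref{lem:equiv}.
\end{IEEEproof}

\begin{remark}\label{rem:periodic}
If $\sigma$ has period $\tau$, return words have length at most $\tau$, and so
$N_\sigma(n)\le n\tau-1$. For $\tau=1$ this is the usual window $n-1$, in place
of the $n(n+1)/2-1$ of \cite[Remark~3.1.4]{ZZC}. If $\sigma$ has period $\tau$
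from time $k_0$ on, then \eqref{eq:T} gives $N_\sigma(n)\le k_0+n\tau-1$.
\end{remark}

\subsection{Systems Attaining the Bound}

\begin{definition}
A uniformly recurrent schedule has the \emph{return basis property} if, for
every nonempty factor $z$, the return words to $z$ form a basis of the free
group on the alphabet.
\end{definition}

The Return Theorem \cite[Theorem~4.5]{Tree} states that every uniformly
recurrent tree set of words has this property. (It is stated there for the words
$z^{-1}rz$, which form a conjugate set.) Tree sets include the sets of factors
of Sturmian sequences, of Arnoux--Rauzy sequences, and of codings of regular
interval exchanges \cite{Tree}.

The next theorem shows that $n$ states are enough to recognize any privileged
word of order $n$, however long it is.

\begin{theorem}\label{thm:lower}
Let $\sigma$ have the return basis property.

(i) Let $z$ be privileged of order $n$. There is a system \eqref{eq:sys} of
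dimension $n$ in which every $F(a)$ is a permutation matrix, $G(a)=0$, and
$H(a)$ is $e_1^T$ for one letter and $0$ for the others, such that for every
factor $u$
\begin{equation}\label{eq:jump}
\Ob(u)\ge I\ \text{ if $u$ contains $z$},\qquad
\Ob(u)\ \text{ is singular otherwise}.
\end{equation}

(ii) $N_\sigma(n)=p_\sigma(n+1)-2$ for every $n\ge1$.
\end{theorem}

\begin{IEEEproof}
(i) Let $z_1,\ldots,z_n=z$ be the chain of privileged words leading to $z$. Let
${\cal R}_j$ be the set of return words to $z_j$, and write $z_{j+1}=r_jz_j$
with $r_j\in{\cal R}_j$. The occurrences of $z_{j+1}$ are exactly those
occurrences of $z_j$ at which the return word is $r_j$.

We define homomorphisms $\rho_j$ from the free group on the alphabet to the
permutations of $\{j,\ldots,n\}$, by descending induction on $j$. Permutations
act on the right, and those of $\{j+1,\ldots,n\}$ are regarded as fixing $j$.
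Let $\rho_n$ be trivial. For $j<n$, define $\rho_j$ on the basis ${\cal R}_j$ by
\begin{equation}\label{eq:rho}
\rho_j(r)=\rho_{j+1}(r)\quad(r\ne r_j),\qquad
\rho_j(r_j)=(j\ \,j{+}1)\,\rho_{j+1}(r_j),
\end{equation}
where the transposition is applied first.

For a starting time $k$ and a point $i\in\{j,\ldots,n\}$, the
\emph{$j$-trajectory} of $i$ is $t\mapsto i\rho_j(\sigma_{[k,t)})$, $t\ge k$. It
is \emph{caught} at time $t$ if $z_j$ occurs at $t$ and the trajectory is then
at the point $j$. Let $\tau_j(k)$ be the earliest time by which all
$j$-trajectories have been caught at least once. Thus $\tau_n(k)$ is the first
occurrence of $z$ at or after $k$. We claim that
\begin{equation}\label{eq:tau}
\tau_j(k)=\tau_{j+1}(k)+|r_j|,\qquad 1\le j<n .
\end{equation}

Let $k'$ be the first occurrence of $z_j$ at or after $k$. No $j$-trajectory or
$(j+1)$-trajectory is caught before $k'$, and both families move by
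permutations. Replacing $k$ by $k'$ therefore changes neither side of
\eqref{eq:tau}, and we may assume that $z_j$ occurs at $k$. The $j$-trajectory
of $j$ is then caught at once.

Let $i>j$, and let $t$ be the first time at which the $(j+1)$-trajectory of $i$
is caught. Then $t$ is an occurrence of $z_j$. At each occurrence of $z_j$ in
$[k,t)$, either the return word is not $r_j$, or the $(j+1)$-trajectory is at a
point larger than $j+1$. In both cases \eqref{eq:rho} shows that $\rho_j$ and
$\rho_{j+1}$ move that point in the same way over the return word. So the two
trajectories of $i$ agree at all occurrences of $z_j$ in $[k,t]$, and the
$j$-trajectory is not caught at any of them. At time $t$ it is at $j+1$ and the
return word is $r_j$. Since $\rho_j(r_j)$ sends $j+1$ to $j$, it is caught at
the next occurrence of $z_j$, which is $t+|r_j|$. This proves \eqref{eq:tau}.

Since $|z|=1+|r_1|+\cdots+|r_{n-1}|$, we obtain
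\[
\tau_1(k)=\tau_n(k)+|z|-1 .
\]
This is the time at which the first copy of $z$ starting at or after $k$ is
completed. Now put $F(a)e_i=e_{i\rho_1(a)}$, put $H(z_1)=e_1^T$, and put
$H(a)=0$ for $a\ne z_1$. The Gramian $\Ob(\sigma_{[k,l]})$ is diagonal. Its
$i$-th entry counts the times in $[k,l]$ at which the $1$-trajectory of $i$ is
caught. This gives \eqref{eq:jump}.

(ii) Let $z^+$ be privileged of order $n+1$ and length $p_\sigma(n+1)$. It is a
complete return to a privileged word $z$ of order $n$. Take the system of (i)
for this $z$. Every long enough factor contains $z$, so the system is uniformly
detectable by \eqref{eq:jump}.

Deleting the first and last letters of $z^+$ leaves a factor of length
$p_\sigma(n+1)-2$ that does not contain $z$. Hence for every
$N<p_\sigma(n+1)-2$ there is a nonzero $k^N$-unobservable state at some time
$k$. Its norm is constant, so the system is not $\K^N$-exactly detectable.
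Theorem~\ref{thm:upper} gives the opposite inequality.
\end{IEEEproof}

The same number measures the delay in the Lyapunov-type theorem.

\begin{corollary}\label{cor:lyap}
Let $\sigma$ have the return basis property, and let $N=p_\sigma(n+1)-2$.
Consider the ESMS systems \eqref{eq:sys} of dimension $n$ for which
$P_k\equiv I$ solves \eqref{eq:gle}. In all of them,
$E\|x_{k+N+1}\|^2<E\|x_k\|^2$ whenever $E\|x_k\|^2>0$. In one of them,
$\|x_{k+N}\|=\|x_k\|\ne0$ for some $k$ and $x_k$, so that its decay constants
satisfy $\beta\ge\lambda^{-N}$.
\end{corollary}

\begin{IEEEproof}
The GLE gives
$E\|x_k\|^2-E\|x_{l+1}\|^2=E[x_k^T\Ob(\sigma_{[k,l]})x_k]$. So ESMS forces
$\Theta_k=\{0\}$, and Theorem~\ref{thm:upper} gives the first assertion.

For the second, take the system in the proof of Theorem~\ref{thm:lower}(ii) and
replace $F(z_1)$ by $F(z_1)(I-e_1e_1^T)$. Then $F(a)^TF(a)+H(a)^TH(a)=I$ for all
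$a$, and each trajectory is deleted when it is first caught. Every state
vanishes after an occurrence of $z$, so the system is ESMS. One trajectory
survives the interior of $z^+$, which has length $N$.
\end{IEEEproof}

\subsection{Sturmian Schedules}

The Sturmian schedules of irrational slope $\alpha$ are
\[
\sigma_k=\lfloor(k+1)\alpha+\theta\rfloor-\lfloor k\alpha+\theta\rfloor
\]
and their versions with ceilings \cite{Lothaire}. After exchanging the letters
we may assume $0<\alpha<1/2$. Then $1$ is the rarer letter, $11$ is not a
factor, and $100$ is a factor.

The \emph{derived sequence} of a factor $z$ is the sequence of its successive
return words, each regarded as a letter. When letters carry weights, a word
weighs the sum of its letters, and this defines weights in the derived sequence.
Let $z$ be privileged of order $j$. The privileged words of order $j+m$ that
begin with $z$ are the words $uz$, where $u$ is privileged of order $m$ in the
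derived sequence of $z$.

We use one standard fact. If a letter of a Sturmian sequence has frequency
$\gamma$, its occurrences form a Beatty sequence of slope $1/\gamma$. So it has
two return words, with $\lfloor1/\gamma\rfloor$ and $\lfloor1/\gamma\rfloor+1$
letters. Its derived sequence is Sturmian, and the longer return word has
frequency $1/\gamma-\lfloor1/\gamma\rfloor$ there.

\begin{lemma}\label{lem:greedy}
Give the letters of a Sturmian sequence arbitrary positive weights. For every
$m\ge2$, some heaviest privileged word of order $m$ begins with the rarer
letter.
\end{lemma}

\begin{IEEEproof}
Let $1$ be the rarer letter and let $\omega_0,\omega_1$ be the weights. Some
return word to $1$ is $10^q$ with $q\ge2$. The return words to $0$ are $0$ and
$01$. For $m=2$, the word $10^q1$ is heavier than both $00$ and $010$.

Let $m\ge3$, and let $z$ be heaviest among the privileged words of order $m$
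that begin with $0$. Apply the induction hypothesis to the derived sequence of
$0$. It allows us to assume that $z$ begins with $00$ if $0$ is the rarer return
word, and with $010$ if $01$ is the rarer one.

In the first case the return word $0$ never occurs twice in a row, so $000$ is
not a factor. Apart from the start of the sequence, $00$ then occurs only inside
$1001$. These two words thus have the same weighted derived sequence, up to a
first term. Both are privileged of order $2$, and $1001$ is heavier. So it
begins a privileged word of order $m$ that is heavier than $z$.

In the second case, $010$ and $1$ have the same weighted derived sequence, for
the same reason. Let $U_i$ be the greatest weight of a privileged word of order
$i$ in it. Then $z$ has weight $2\omega_0+\omega_1+U_{m-2}$, while a privileged
word of order $m$ beginning with $1$ attains $\omega_1+U_{m-1}$. The return
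words to any factor of the derived sequence tile a tail of that sequence, so one
of them contains the letter $10^q$. Hence $U_{m-1}\ge U_{m-2}+2\omega_0$, which
completes the induction.
\end{IEEEproof}

The nearest-integer continued fraction of $\alpha$ is defined by
$\gamma_0=\alpha$ and
\[
1/\gamma_{j-1}=c_j+\varepsilon_j\gamma_j,\qquad
c_j\in\{2,3,\ldots\},\quad \varepsilon_j=\pm1,\quad 0<\gamma_j<1/2 .
\]
Its denominators are $Q_{-1}=0$, $Q_0=1$ and
$Q_j=c_jQ_{j-1}+\varepsilon_{j-1}Q_{j-2}$, with $\varepsilon_0=1$. Put
$L_j=Q_j+\varepsilon_jQ_{j-1}$.

\begin{theorem}\label{thm:sturm}
Let $\sigma$ be Sturmian of slope $\alpha\in(0,1/2)$. For every $n\ge1$,
\begin{equation}\label{eq:formula}
N_\sigma(n)=L_0+L_1+\cdots+L_{n-1}+\max\{L_n,Q_n\}-2 .
\end{equation}
In particular $Q_n-1\le N_\sigma(n)\le3Q_n$. With $\varphi=(1+\sqrt5)/2$, the
following also hold.
\begin{itemize}
\item[(i)] $N_\sigma(n)\ge(1+\sqrt2)^{n-1}$ for every slope. For
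$\alpha=\sqrt2-1$ this order of growth is attained.
\item[(ii)] For the Fibonacci slope $\alpha=\varphi^{-2}$,
$N_\sigma(n)=\varphi^{2n+1}-\varphi^{-2n-1}-2$.
\item[(iii)] For almost every slope,
$N_\sigma(n)^{1/n}\to\exp\big(\pi^2/(12\ln\varphi)\big)\approx5.52$.
\item[(iv)] For every function $\psi$ there is a slope with
$N_\sigma(n)\ge\psi(n)$ for all $n$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
Weigh words by their length in $\sigma$. By Lemma~\ref{lem:greedy}, a longest
privileged word of order $n+1$ is obtained by passing $n$ times to the derived
sequence of the rarer letter, and then taking the heavier letter.

We claim that after $j$ such steps the rarer letter has frequency $\gamma_j$ and
weight $L_j$, and the other letter has weight $Q_j$. This is true for $j=0$. By
the standard fact above, the more frequent return word to the rarer letter has
$c_{j+1}$ letters. The other return word has $c_{j+1}+\varepsilon_{j+1}$ letters
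and frequency $\gamma_{j+1}$. Their weights are
\[
L_j+(c_{j+1}-1)Q_j=Q_{j+1},\qquad Q_{j+1}+\varepsilon_{j+1}Q_j=L_{j+1}.
\]
This proves the claim, and \eqref{eq:formula} follows from
Theorem~\ref{thm:lower}. The first identity also gives $0<L_j\le Q_{j+1}-Q_j$.
Hence $L_0+\cdots+L_{n-1}<Q_n$ and $L_n\le2Q_n$, which yields the bounds in
terms of $Q_n$.

(i) The mean weight of a letter after $n$ steps is
$(\gamma_0\cdots\gamma_{n-1})^{-1}$, and $\max\{L_n,Q_n\}$ is at least this
mean. We use a classical estimate. Put $g=\sqrt2-1$. If $\gamma_j>g$, then
$\gamma_j\gamma_{j+1}=1-2\gamma_j<g^2$. Pairing each such factor with its
successor gives $\gamma_0\cdots\gamma_{n-1}\le g^{n-1}/2$. Thus
$N_\sigma(n)\ge2g^{1-n}-1\ge g^{1-n}$. For $\alpha=g$ we have $c_j=2$ and
$\varepsilon_j=1$ for all $j$, so $Q_n$ is of order $g^{-n}$.

(ii) Here $c_j=3$ and $\varepsilon_j=-1$ for $j\ge1$. With the Fibonacci numbers
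$f_1=f_2=1$, we get $Q_j=f_{2j+2}$ and $L_j=f_{2j+1}$. So \eqref{eq:formula}
equals $f_{2n}+f_{2n+2}-2$, which is the stated number.

(iii) For almost every $\alpha$, $n^{-1}\ln Q_n\to\pi^2/(12\ln\varphi)$. This is
L\'evy's theorem for the nearest-integer continued fraction \cite{Nakada}.

(iv) Take all $\varepsilon_j=1$ and integers $c_j\ge\max\{3,\psi(j)+1\}$. Then
$Q_n\ge c_n$.
\end{IEEEproof}

\begin{example}
For the Fibonacci schedule and $n=3$, the chain is $1$, $101$, $10100101$, and
\eqref{eq:rho} gives
\[
F(0)=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix},\quad
F(1)=\begin{bmatrix}0&0&1\\0&1&0\\1&0&0\end{bmatrix},\quad
H(0)=0,\quad H(1)=[\,1\ 0\ 0\,].
\]
The longest complete return to $10100101$ is
\[
10\;100\;10\;100\;100\;10\;100\;100\;10\;100\;10\;1,
\]
of length $29$. Started from $e_1$, the system has output $1$ at the first and
last letters and output $0$ at the $27$ letters in between. It is
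$\K^{27}$-exactly detectable but not $\K^{26}$-exactly detectable.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Lower Bounds for Other Aperiodic Schedules}\label{sec:other}

Without the return basis property, \eqref{eq:rho} need not define a
homomorphism. This section gives lower bounds that do not need it. We use the
Morse--Hedlund theorem: a sequence with at most $\ell$ factors of some length
$\ell\ge1$ is eventually periodic \cite{Lothaire}.

\begin{theorem}\label{thm:gap}
If $\sigma$ is not eventually periodic, then
$N_\sigma(n)>\lfloor(n-3)^2/4\rfloor$ for all $n\ge5$. Hence
$N_\sigma(n)=O(n)$ if and only if $\sigma$ is eventually periodic.
\end{theorem}

\begin{IEEEproof}
Let $\ell,m\ge1$. The Morse--Hedlund theorem, applied to a tail of $\sigma$,
shows that at least $\ell+1$ words of length $\ell$ occur infinitely often. One
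of them, $z$, has lower frequency at most $1/(\ell+1)$. Its occurrences
$t_1<t_2<\cdots$ therefore satisfy $t_{i+m}-t_i>m\ell$ for some $i$.

Let $\pi(u)=\prod_{j=0}^{m-1}(|u|-t_{i+j}+t_i)$. The series $\pi\one_z$ has size
$m+\ell+2$, and $\sigma_{[t_i,\,t_{i+m}+\ell)}$ is a first hit of it. By
Lemma~\ref{lem:series}, $N_\sigma(m+\ell+3)>m\ell$. Choose $m+\ell=n-3$ with
$|m-\ell|\le1$. The last assertion follows with Remark~\ref{rem:periodic}.
\end{IEEEproof}

Combining a short pattern with a condition on its position is an idea of Robson
\cite{Robson}. It can be iterated when the schedule is \emph{linearly
recurrent}. This means that, for some integer $C\ge2$, every factor of length
$\ell$ occurs in every factor of length $C\ell$. Fixed points of primitive
substitutions have this property \cite{DHS}.

Two words are \emph{comparable} if one is a prefix of the other. A \emph{timer}
for a word $v$ is a series that equals $1$ at $v$ and $0$ at every other word
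comparable with $v$. The product of timers for $v$ and $v'$ is a timer for
$vv'$. Let $S(L)$ be the least number such that every factor of length at most
$L$ has a timer of size at most $S(L)$. Clearly $S(1)\le2$.

\begin{lemma}\label{lem:timer}
Let $\sigma$ be linearly recurrent with constant $C$ and not eventually
periodic. For all integers $K,L\ge1$,
\[
S(KL)\le CK+\big(3\log_2(2CL)+C\big)S(L).
\]
\end{lemma}

\begin{IEEEproof}
We first note that if $v$ is a first hit of a series $f$, then $v$ has a timer
of the same size. Let $\zeta$ be the state of the realization after reading $v$,
and apply the output injection
\[
A(a)\ \longmapsto\ A(a)\big(I-\zeta h/(h\zeta)\big).
\]
The states along $v$ are unchanged, because the output is zero before the end of
$v$. The state after any further letter is zero. It remains to divide by $f(v)$.

Next we construct a series that recognizes one factor of length $L$. The halving
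argument is that of deterministic sampling \cite{Vishkin}. There are at most
$CL$ factors of length $L$. Build such a factor $z$ letter by letter. Whenever
the current prefix can be continued by more than one letter, choose a
continuation that keeps at most half of the remaining factors of length $L$.
This happens $B\le\log_2(CL)$ times. Thus $z=v_0a_1v_1\cdots a_Bv_B$, where each
letter of each $v_i$ is forced by the prefix of $z$ before it.

Let $g_i$ be a timer for $v_i$ of size at most $S(L)$, and put
\[
g=g_0\one_{a_1}g_1\cdots\one_{a_B}g_B .
\]
If a factor begins with $v_0a_1\cdots v_{i-1}a_i$, its remaining part is
comparable with $v_i$. By induction on $i$, $g$ agrees with $\one_z$ on all
factors of $\sigma$. Its size is at most $3\log_2(2CL)S(L)$.

Two occurrences of $z$ are more than $L/C$ apart, a property known from
\cite{DHS}. Indeed, a distance $q\le L/C$ would be a period of $z$. Since
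$|z|\ge Cq$, the word $z$ contains all factors of length $q$. There would then
be at most $q$ of these, contrary to the Morse--Hedlund theorem.

Now let $v$ be a factor with $|v|\le KL$. If $|v|<CL$, a product of $C$ timers
of size at most $S(L)$ is a timer for $v$. Otherwise write $v=v'v''$, where $v'$
ends with the last occurrence of $z$ in $v$. Then $|v''|\le CL$, so $v''$ has a
timer of size at most $CS(L)$. The word $z$ occurs at most $CK$ times in $v$.
Let $\pi$ be the monic polynomial in the length whose roots are the starting
positions in $v$, counted from $0$, of all these occurrences except the last. It
has size at most $CK$, and $v'$ is a first hit of $\pi g$. Turn $\pi g$ into a
timer for $v'$ and multiply by the timer for $v''$.
\end{IEEEproof}

\begin{theorem}\label{thm:LR}
If $\sigma$ is linearly recurrent and not eventually periodic, then for all
sufficiently large $n$,
\[
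N_\sigma(n)\ge n^{\ln n/(15\ln\ln n)} .
\]
\end{theorem}

\begin{IEEEproof}
Put $K=\lfloor\sqrt n\rfloor$ and $j=\lfloor\ln n/(7\ln\ln n)\rfloor$. For large
$n$ we have $3\log_2(2CK^j)+C\le(\ln n)^3$. Applying Lemma~\ref{lem:timer} $j$
times gives
\[
S(K^j)\le(CK+2)(\ln n)^{3j}\le(CK+2)n^{3/7}\le n-1 .
\]
A factor of length $K^j$ is a first hit of its timer. By Lemma~\ref{lem:series},
$N_\sigma(n)>K^j$, and $K^j$ exceeds the stated bound for large $n$.
\end{IEEEproof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Additional Comments}\label{sec:comments}

\begin{itemize}
\item[(i)] The upper bounds hold for arbitrary $G(a)$, and the lower bounds use
$G=0$. Under the return basis property, multiplicative noise therefore does not
lengthen the worst window by even one step. The examples of
Theorem~\ref{thm:lower} can also be made noisy: replacing $(F(a),0)$ by
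$(\cos\vartheta\,F(a),\sin\vartheta\,F(a))$ changes neither the Gramians nor the
mean square norms.

\item[(ii)] By Theorem~\ref{thm:upper} and \eqref{eq:jump}, for such schedules
$p_\sigma(n+1)-2$ is also the least $N$ that works in the Gramian test
\cite[Theorem~4.2]{ZZC} for all $\K^\infty$-exactly observable systems of
dimension $n$.

\item[(iii)] We have not proved that the window is superpolynomial for
\emph{every} schedule that is not eventually periodic. In that generality we
have only Theorem~\ref{thm:gap}. We also do not know whether the bound of
Theorem~\ref{thm:LR} can be made exponential.
\end{itemize}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec:concl}

For coefficients taking finitely many values, and with time-uniform decay
constants, the conjecture of \cite{ZZC} and the Lyapunov-type theorem under
exact detectability extend exactly to the almost periodic schedules. The linear
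bound on the window does not extend beyond eventual periodicity. For Sturmian
schedules, and more generally under the return basis property, the worst window
has been determined in every dimension. It is at least exponential for every
irrational duty ratio.

\begin{thebibliography}{99}

\bibitem{ZZC} W. Zhang, W. X. Zheng and B.-S. Chen, ``Detectability,
observability and Lyapunov-type theorems of linear discrete time-varying
stochastic systems with multiplicative noise,'' \emph{Int. J. Control}, vol.~90,
pp.~2490--2507, 2017; arXiv:1509.04379.

\bibitem{AM} B. D. O. Anderson and J. B. Moore, ``Detectability and
stabilizability of time-varying discrete-time linear systems,'' \emph{SIAM J.
Control Optim.}, vol.~19, pp.~20--32, 1981.

\bibitem{Damm} T. Damm, ``On detectability of stochastic systems,''
\emph{Automatica}, vol.~43, pp.~928--933, 2007.

\bibitem{LWZD} Z.-Y. Li, Y. Wang, B. Zhou and G.-R. Duan, ``Detectability and
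observability of discrete-time stochastic systems and their applications,''
\emph{Automatica}, vol.~45, pp.~1340--1346, 2009.

\bibitem{HAL} ``Exact detectability and exact observability of discrete-time
linear stochastic systems with periodic coefficients,'' HAL archive,
hal-02940983.

\bibitem{DCPA} V. Dragan, E. F. Costa, I.-L. Popa and S. Aberkane, ``Exact
detectability of discrete-time and continuous-time linear stochastic systems: a
unified approach,'' \emph{IEEE Trans. Automat. Control}, vol.~67,
pp.~5730--5745, 2022.

\bibitem{Strugova} T. M. Strugova, ``On the stability of linear stochastic
finite-difference systems with almost-periodic coefficients,'' \emph{Math.
Notes}, vol.~78, pp.~432--436, 2005.

\bibitem{BE} M. Babaali and M. Egerstedt, ``Pathwise observability and
controllability are decidable,'' in \emph{Proc. 42nd IEEE Conf. Decision and
Control}, 2003.

\bibitem{JKH} R. M. Jungers, A. Kundu and W. P. M. H. Heemels, ``Observability
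and controllability analysis of linear systems subject to data losses,''
arXiv:1609.05840.

\bibitem{MSU} An. Muchnik, A. Semenov and M. Ushakov, ``Almost periodic
sequences,'' \emph{Theoret. Comput. Sci.}, vol.~304, pp.~1--33, 2003.

\bibitem{Pritykin} Yu. Pritykin, ``Almost periodicity, finite automata mappings
and related effectiveness issues,'' arXiv:cs/0607009.

\bibitem{BGKPV} V. Berth\'e, H. Goulet-Ouellet, T. Karimov, D. Perrin and M.
Vahanwala, ``Preservation theorems for transducer outputs,'' arXiv:2606.30013.

\bibitem{KLS} J. Kellendonk, D. Lenz and J. Savinien, ``A characterization of
subshifts with bounded powers,'' arXiv:1111.1609.

\bibitem{Tree} V. Berth\'e, C. De Felice, F. Dolce, J. Leroy, D. Perrin, C.
Reutenauer and G. Rindone, ``Acyclic, connected and tree sets,'' \emph{Monatsh.
Math.}, vol.~176, pp.~521--550, 2015; arXiv:1308.4260.

\bibitem{BR} J. Berstel and C. Reutenauer, \emph{Noncommutative Rational Series
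with Applications}. Cambridge Univ. Press, 2011.

\bibitem{Lothaire} M. Lothaire, \emph{Algebraic Combinatorics on Words}.
Cambridge Univ. Press, 2002.

\bibitem{Nakada} H. Nakada, ``Metrical theory for a class of continued fraction
transformations and their natural extensions,'' \emph{Tokyo J. Math.}, vol.~4,
pp.~399--426, 1981.

\bibitem{Robson} J. M. Robson, ``Separating strings with small automata,''
\emph{Inform. Process. Lett.}, vol.~30, pp.~209--214, 1989.

\bibitem{DHS} F. Durand, B. Host and C. Skau, ``Substitutional dynamical
systems, Bratteli diagrams and dimension groups,'' \emph{Ergodic Theory Dynam.
Systems}, vol.~19, pp.~953--993, 1999.

\bibitem{Vishkin} U. Vishkin, ``Deterministic sampling---a new technique for
fast pattern matching,'' \emph{SIAM J. Comput.}, vol.~20, pp.~22--40, 1991.

\end{thebibliography}

\end{document}
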